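# Optimal Hessian Tracking by a Weighted Powell-Symmetric-Broyden Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a quasi-Newton matrix can follow an $M$-Lipschitz Hessian on $\mathbb R^d$ when it sees only the secant pairs of an arbitrary sequence of steps. For steps of length at most $h$, a weighted variant of the Powell-symmetric-Broyden (PSB) update keeps the long-run average of the relative secant residual at most $dMh$. The update uses no problem constants, and no update can improve this bound by more than an absolute factor. The previous guarantee, for a scaled PSB update, was $O(\sqrt{dLMh})$, where $L$ is the Lipschitz constant of the gradient. We give two applications. A parameter-free secant method finds an $\varepsilon$-stationary point with the optimal number $O(d^{1/3}\varepsilon^{-3/2})$ of evaluations, without finite-difference probes. The unit-step iteration converges locally with R-order at least $1+(1+o(1))\frac{\log d}{d}$, without any independence condition on the steps.

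## 1. Introduction

We study the minimization of a twice differentiable, possibly nonconvex function $f\colon\mathbb R^d\to\mathbb R$ under the following standing assumption.

**Assumption 1.1.** There is $M>0$ such that $\|\nabla^2f(x)-\nabla^2f(x')\|_{\mathrm{op}}\le M\|x-x'\|$ for all $x,x'\in\mathbb R^d$.

A quasi-Newton method holds a matrix $B_k$, tries a step $s_k$ from $x_k$, and observes

$$
y_k:=\nabla f(x_k+s_k)-\nabla f(x_k),\qquad r_k:=y_k-B_ks_k .
$$

The relative residual $\|r_k\|/\|s_k\|$ governs both local and global convergence. For functions whose gradient is also $L$-Lipschitz, Marumo [15] showed that the PSB update [19], scaled by $\frac{1-\theta}{1+\theta}$, satisfies

$$
\frac{\|r_k\|^2}{\|s_k\|^2}\le 2dL^2\theta+\frac{dM^2}{2\theta}\|s_k\|^2+(\text{a telescoping term}).
\tag{1.1}
$$

This inequality underlies a parameter-free method with complexity $O(d^{1/4}\varepsilon^{-13/8})$.

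Inequality (1.1) holds for every sequence of steps, so it describes the update independently of the method that uses it. For short steps of length at most $h$, the best $\theta$ gives an average relative residual of at most $\sqrt{2dLMh}$. In comparison, a method that rebuilds the Hessian by finite differences every $d$ steps has error $O(dMh)$. A secant update cannot choose its directions, and they may be nearly dependent. Is the square root the price of this restriction?

We show that it is not. Our results are as follows.

- A weighted PSB update has long-run average relative residual at most $dMh$ along every sequence of steps (Theorem 3.1). It requires neither the value of $M$ nor a Lipschitz gradient.
- Every update incurs $\Omega(\min\{L,dMh\})$ on some function (Theorem 4.1). No choice of scaling factors gives PSB the optimal bound (Proposition 3.5).
- A parameter-free method based on the update has oracle complexity $O(d^{1/3}\Delta\sqrt M\varepsilon^{-3/2})$ plus lower-order terms, where $\Delta$ is the initial gap (Corollary 5.4). The earlier methods with this rate compute Hessians or probe them by finite differences.
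- Near a nondegenerate stationary point, unit steps give $\|\nabla f(x_k)\|=O(2^{-\nu^k})$ with explicit constants, where $\nu^d(\nu-1)=1/2$ (Theorem 6.1).

The main idea is to measure the error of $B_k$ in a Frobenius norm weighted on one side, and to add the trace of the weight to the potential. A secant pair decreases both terms, and the product of the two decreases is at least $\|r_k\|^2/\|s_k\|^2$. Their sum therefore controls the residual itself, rather than its square.

**Notation.** We write $\mathbb S^d$ for the real symmetric $d\times d$ matrices. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_{\mathrm F}$. For $P\succ O$ and $X\in\mathbb R^{d\times d}$, let

$$
\|X\|_P^2:=\operatorname{tr}(XP^{-1}X^\top).
$$

## 2. Related work

**Update rules.** PSB makes the least change in Frobenius norm subject to symmetry and the secant equation. The classical weighted variants place the weight on both sides of the matrix [7]. Thomas [23] derived secant updates from the Kalman filter, and our recursion for the weight is essentially his. We know that thesis only through later accounts, which report local superlinear convergence. Hennig and Kiefel [10] developed the Bayesian view of secant updates further.

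Weighted error potentials are standard in the analysis of drifting linear regression [17], and trace and determinant arguments are standard for BFGS [4]. Our contribution is the symmetric one-sided update, the sharp bound on the sum of unsquared residuals, and its consequences.

**Bounds along arbitrary sequences.** Jiang, Mokhtari and Patitucci [11] bounded squared residuals through dynamic regret, and (1.1) also concerns squares. Another approach is to regard the sets $\{B:Bs_k=y_k\}$ as requests in convex body chasing. Applied in $\mathbb S^d$, the general algorithms of [2, 22] give an average residual of $O(\min\{d^2,d^{3/2}\sqrt{\log N}\}Mh)$ over $N$ steps, apart from an initial term. They require Steiner points in dimension $d(d+1)/2$.

**Global complexity.** The rate $d^{1/4}\varepsilon^{-13/8}$ is due to [11] and was made parameter-free in [15]. Adil et al. [1] obtained $\tilde O(d+d^{1/3}\varepsilon^{-3/2})$ by recomputing Hessians periodically, and Chen et al. [5] removed the logarithms. Mokhtari and Patitucci [16] obtained $O(\min\{d^{1/3}\varepsilon^{-3/2},\varepsilon^{-7/4}\})$ with known constants. They replace the learned matrix of [11] by one finite-difference probe per iteration.

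With $T:=\Delta\sqrt M\varepsilon^{-3/2}$, Wu et al. [24, Theorem 3.1] proved that $\Omega(d^{1/3}T)$ evaluations are necessary when $T$ is large and $C\log(2+T)\le d\le T^{3/2}$. We reach this rate using only the secant pairs of trial steps.

**Local rates.** The explicit rates in [12, 21] for classical updates have the form $(C/k)^{k/2}$. Greedy updates achieve $\exp(-ck^2)$ by querying the Hessian [20]. Asymptotically, Broyden's method has R-order at least $2^{1/(2d)}$ [8]. The sequential secant method has R-order at least the root of $\nu^d(\nu-1)=1$, provided that its steps remain uniformly independent [18, Section 11.3]. Methods that avoid this proviso use additional evaluations [3, 9].

## 3. Proposed update

The update maintains $B\in\mathbb S^d$ and a weight $P\succ O$. Given a secant pair $(s,y)$ with $s\ne0$, it computes

$$
\begin{aligned}
R&:=P+\tfrac12\|s\|I,\\
B^+&:=\operatorname*{argmin}\{\|X-B\|_R : X\in\mathbb S^d,\ Xs=y\},\\
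P^+&:=\hat R+\tfrac12\|s\|I,\qquad\text{where }\ \hat R:=R-\frac{Rss^\top R}{\langle Rs,s\rangle}.
\end{aligned}
\tag{3.1}
$$

If $s=0$, nothing changes. When $R$ is a multiple of the identity, $B^+$ is the PSB update. The weight grows with the distance traveled and is reset in the observed direction. Indeed, $O\preceq\hat R\preceq R$ and $\hat Rs=0$, so

$$
O\prec P^+\preceq P+\|s\|I,\qquad P^+s=\tfrac12\|s\|\,s.
\tag{3.2}
$$

The next theorem is our main result. It allows steps to be rejected, and each step may depend on all earlier information, including $B_k$.

**Theorem 3.1.** *Let $s_0,s_1,\dots$ be arbitrary nonzero steps, and let $x_{k+1}\in\{x_k,x_k+s_k\}$. Generate $(B_k,P_k)$ by (3.1) from $B_0\in\mathbb S^d$ and $P_0=\rho I$, where $\rho>0$. Put $L_0:=\|B_0-\nabla^2f(x_0)\|_{\mathrm{op}}$. Then, for all $N\ge1$,*

$$
\sum_{k=0}^{N-1}\frac{\|r_k\|}{\|s_k\|}\le\frac d2\Big(\frac{L_0^2}{M\rho}+M\rho\Big)+dM\sum_{k=0}^{N-1}\|s_k\|.
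\tag{3.3}
$$

The choice of $\rho$ affects only the first term, which equals $dL_0$ when $\rho=L_0/M$.

### 3.1. Bound on the residual

We first describe how the weighted norm responds to a change of weight.

**Lemma 3.2.** *Let $X,D\in\mathbb R^{d\times d}$ and $\eta>0$. With $P,R,\hat R,s$ as in (3.1), the following hold.*

*(a) $\|X+D\|_{P+\eta I}^2\le\|X\|_P^2+\|D\|_{\mathrm F}^2/\eta$.*

*(b) If $Xs=0$, then $\|X+D\|_{\hat R+\eta I}^2\le\|X\|_R^2+\|D\|_{\mathrm F}^2/\eta$.*

Appendix A.1 contains the proof. We now apply the lemma to one update.

**Lemma 3.3.** *Let $s\neq0$, $y=\nabla f(x+s)-\nabla f(x)$, $r=y-Bs$ and $x^+\in\{x,x+s\}$. Then*

$$
\|B^+-\nabla^2f(x^+)\|_{P^+}^2\le\|B-\nabla^2f(x)\|_P^2+dM^2\|s\|-\frac{\|r\|^2}{\langle Rs,s\rangle},
\tag{3.4}
$$

$$
\operatorname{tr}P^+=\operatorname{tr}P+d\|s\|-\frac{\|Rs\|^2}{\langle Rs,s\rangle}.
\tag{3.5}
$$

*Proof.* Equation (3.5) is immediate from (3.1).

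Let $\eta:=\|s\|/2$ and $G:=\int_0^1\nabla^2f(x+\tau s)\,d\tau$. By Assumption 1.1, both $G-\nabla^2f(x)$ and $G-\nabla^2f(x^+)$ have operator norm at most $M\eta$. Their squared Frobenius norms are thus at most $dM^2\eta^2$. Since $Gs=y=B^+s$, Lemma 3.2 gives

$$
\begin{aligned}
\|B-G\|_R^2&\le\|B-\nabla^2f(x)\|_P^2+dM^2\eta,\\
\|B^+-\nabla^2f(x^+)\|_{P^+}^2&\le\|B^+-G\|_R^2+dM^2\eta .
\end{aligned}
$$

In the norm $\|\cdot\|_R$, the matrix $B^+$ is the orthogonal projection of $B$ onto an affine space that contains $G$. Hence

$$
\|B^+-G\|_R^2=\|B-G\|_R^2-\|B^+-B\|_R^2 .
$$

Finally, $r=(B^+-B)R^{-1/2}\cdot R^{1/2}s$ implies $\|r\|^2\le\|B^+-B\|_R^2\langle Rs,s\rangle$. These four relations give (3.4). ∎

Define the potential and the gain of an update by

$$
\gamma(x,B,P):=\frac{\|B-\nabla^2f(x)\|_P^2}{2M}+\frac M2\operatorname{tr}P,
\qquad
\omega:=\frac{\|r\|^2+M^2\|Rs\|^2}{2M\langle Rs,s\rangle}.
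$$

Both are nonnegative and appear only in the analysis. Lemma 3.3 yields

$$
\gamma(x^+,B^+,P^+)\le\gamma(x,B,P)+dM\|s\|-\omega .
\tag{3.6}
$$

For a move to any point $x'$ without an observation, Lemma 3.2(a) similarly yields

$$
\gamma(x',B,P+\|x'-x\|I)\le\gamma(x,B,P)+dM\|x'-x\| .
\tag{3.7}
$$

The gain controls the residual in two ways. The second will be used for acceleration.

**Lemma 3.4.** *We have $\|r\|\le\omega\|s\|$. Moreover, for every $v\in\mathbb R^d$,*

$$
\|r\|^2\le4\omega^2\|s-v\|^2+2M\omega\langle Rv,v\rangle .
\tag{3.8}
$$

*Proof.* Put $q:=M\|Rs\|$. By the definition of $\omega$,

$$
\|r\|^2=2M\omega\langle Rs,s\rangle-q^2\le2\omega\|s\|q-q^2\le\omega^2\|s\|^2 .
$$

Convexity gives $\langle Rs,s\rangle\le\langle Rv,v\rangle+2\langle Rs,s-v\rangle$. The same identity therefore gives

$$
\|r\|^2\le2M\omega\langle Rv,v\rangle+4\omega\|s-v\|q-q^2 .
$$

Maximizing over $q$ proves (3.8). ∎

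*Proof of Theorem 3.1.* Write $\gamma_k:=\gamma(x_k,B_k,P_k)$. By (3.6) and Lemma 3.4,

$$
\frac{\|r_k\|}{\|s_k\|}\le dM\|s_k\|+\gamma_k-\gamma_{k+1}.
\tag{3.9}
$$

Sum over $k$, and use $\gamma_N\ge0$ and $\gamma_0\le\frac{dL_0^2}{2M\rho}+\frac{dM\rho}2$. ∎

### 3.2. Computing the update

The optimality condition for $X=B^+-B$ is $XR^{-1}+R^{-1}X=vs^\top+sv^\top$, with a multiplier $v\in\mathbb R^d$. In an eigenbasis of $R$ with eigenvalues $\lambda_i$, it reads

$$
X_{ij}=c_{ij}(v_is_j+s_iv_j),\qquad c_{ij}:=\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}.
$$

The equation $Xs=r$ is then a $d\times d$ linear system for $v$. It is positive definite because $\langle Xs,v\rangle=\frac12\sum_{i,j}c_{ij}(v_is_j+s_iv_j)^2$. One update thus costs an eigendecomposition and $O(d^3)$ further operations.

If symmetry is not required, the minimizer in (3.1) is $B^+=B+r(Rs)^\top/\langle Rs,s\rangle$. This rank-one update is of the type studied by Thomas and costs $O(d^2)$. Theorems 3.1 and 6.1 hold for it with the same proofs.

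### 3.3. Comparison with [15]

The table summarizes the two updates and the methods built on them.

| | Scaled PSB [15] | Weighted PSB (3.1) |
|---|---|---|
| Treatment of old information | Shrinks $B_k$ | Enlarges $P_k$ |
| Lipschitz gradient assumed | Yes | No |
| Long-run average residual | $\sqrt{2dLMh}$ for the best $\theta$ | $dMh$ for every $\rho$ |
| Parameter-free complexity | $O(d^{1/4}\varepsilon^{-13/8})$ | $O(d^{1/3}\varepsilon^{-3/2})$ |
| Arithmetic per iteration | $\tilde O(d^2)$ | $O(d^3)$ |

The square root in the third row is a property of the scaled update itself.

**Proposition 3.5.** *Let $f(x)=\frac L2\|x\|^2$ on $\mathbb R^2$, $N\ge2$ and $h>0$. There are $N$ steps of length $h$ such that the scaled PSB update, with $B_0=O$ and any $\theta_0,\theta_1,\ldots\in[0,1)$, has*

$$
\frac{\|r_k\|}{\|s_k\|}\ge\frac{L}{\mathrm e\sqrt N}\qquad(0\le k<N).
$$

Appendix A.2 contains the proof. Take $N=\lceil L/(Mh)\rceil$ and let $h\to0$. The average relative residual of scaled PSB is then $\Omega(\sqrt h)$. By (3.3), that of (3.1) is $O(h)$ for every fixed $\rho$.

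## 4. Lower bound for arbitrary updates

By an *update rule* we now mean any possibly randomized rule that chooses $B_k$ from the values and gradients of $f$ at $x_0,\dots,x_k$. It may know $L$, $M$ and the whole sequence of points in advance.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For $d\ge2$ and $L,M,h>0$, there is a sequence $x_{k+1}=x_k+s_k$ with $\|s_k\|=h$ such that, for every update rule and every $N\ge1$,*

$$
\mathbb E\bigg[\frac1N\sum_{k=0}^{N-1}\frac{\|r_k\|}{\|s_k\|}\bigg]\ge c\min\{L,dMh\}
$$

*for some bounded function $f$ with $L$-Lipschitz gradient and $M$-Lipschitz Hessian.*

The rule $B_k\equiv O$ has relative residual at most $L$. Together with Theorem 3.1, this shows that the minimax long-run average is $\Theta(\min\{L,dMh\})$.

*Proof.* Put $n:=d-1$, $b:=h/\sqrt2$, $w:=nb$ and $i(j):=1+(j\bmod n)$. Write points as $(t,z)\in\mathbb R\times\mathbb R^n$, and take

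$$
x_{2j}:=(2jb,\,0),\qquad x_{2j+1}:=\big((2j+1)b,\ be_{i(j)}\big).
$$

All steps have length $h$.

Fix a smooth function $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. Fix also a smooth function $\chi$ that equals $1$ on $(-\infty,2]$ and $0$ on $[4,\infty)$. For independent uniform signs $\xi_j$ and an amplitude $a>0$, let

$$
f(t,z):=\frac a2\,\chi\Big(\frac{\|z\|^2}{w^2}\Big)\sum_{j\ge0}\xi_j\,\psi\Big(\frac{t-(2j+1)b}{w}\Big)z_{i(j)}^2 .
$$

We first check smoothness. Bumps attached to the same coordinate have centers $2w$ apart, so their supports have disjoint interiors. Hence $f(t,z)=aw^2F(t/w,z/w)$ with

$$
F(t,z)=\tfrac12\chi(\|z\|^2)\langle A(t)z,z\rangle,
$$

where $A(t)$ is diagonal and $\|A^{(m)}(t)\|_{\mathrm{op}}\le\sup|\psi^{(m)}|$ for every $m$. Since $F$ vanishes for $\|z\|\ge2$, the product rule bounds $F$ and its first three derivatives, as multilinear forms, by an absolute constant $C$. Thus $\nabla f$ is $Ca$-Lipschitz and $\nabla^2f$ is $(Ca/w)$-Lipschitz. Choose $a:=\min\{L,Mw\}/C$.

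The value and gradient of $f$ vanish at every $x_{2j}$. At $x_{2j+1}$, they equal $\xi_j$ times deterministic quantities. In particular, $y_{2j}=\xi_jv_j$ for a deterministic vector $v_j$ whose $z$-component is $abe_{i(j)}$. The matrix $B_{2j}$ is therefore independent of $\xi_j$, and

$$
\mathbb E\|r_{2j}\|=\tfrac12\,\mathbb E\big[\|v_j-B_{2j}s_{2j}\|+\|v_j+B_{2j}s_{2j}\|\big]\ge\|v_j\|\ge\frac{ah}{\sqrt2}.
$$

At least half of the indices $k<N$ are even, and $w\ge dh/(2\sqrt2)$. The claimed bound thus holds on average over the signs, and hence for some choice of them. ∎

**Remark 4.2.** For steps of length $h$, the proof of Theorem 3.1 applies to any data $y_k=G_ks_k$ with $G_k\in\mathbb S^d$ and $\|G_{k+1}-G_k\|_{\mathrm{op}}\le Mh$. One replaces $\nabla^2f(x_k)$ by $(G_{k-1}+G_k)/2$, with $G_{-1}:=G_0$.

In this model the minimax long-run average is exactly $dMh$. To see this, let $s_k$ cycle through $he_1,\dots,he_d$ and let $G_k$ be diagonal. Let each diagonal entry move by $\pm Mh$ per step, with its sign redrawn after each visit to that coordinate. Every rule then has $\mathbb E\|r_k\|/\|s_k\|\ge dMh$ for $k\ge d$.

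## 5. Complexity analysis

In this section, assume that $\Delta:=f(x_{\mathrm{init}})-\inf f<\infty$, and let $L_0:=\|\nabla^2f(x_{\mathrm{init}})\|_{\mathrm{op}}$.

Algorithm 1 accumulates gradients by the trapezoidal rule, in the spirit of [15]. As in the optimistic method of [16], acceleration requires a prediction error proportional to the *change* in the step. Theorem 3.1 permits occasional large residuals, so the algorithm rejects such steps but still uses their secant pairs, as is customary in trust-region methods [6].

> **Algorithm 1** (Accelerated secant method).
>
> **Input:** $x_{\mathrm{init}}\in\mathbb R^d$ and arbitrary $\varepsilon,\rho,M_0>0$. Put $K:=\lceil d^{1/3}\rceil$.
>
> For $\hat M=M_0,2M_0,4M_0,\dots$, run the following *stage*. Set
> $$h:=\frac1{7K}\sqrt{\varepsilon/\hat M},\qquad \ell:=24K^3\hat Mh,\qquad (x_0,B,P):=(x_{\mathrm{init}},O,\rho I),\qquad n_+:=n_-:=0 .$$
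> While $n_-\le n_++\rho/(Kh)$, perform an *outer iteration*:
>
> 1. Set $k:=0$ and $p_0:=s_{-1}:=0$.
> 2. Repeat the following *trial* at most $2K$ times.
>    - Let $s$ minimize $\langle p_k+\nabla f(x_k),s\rangle+\frac14\langle Bs,s\rangle+\frac\ell2\|s\|^2$ over $\|s\|\le h$.
>    - Compute $y:=\nabla f(x_k+s)-\nabla f(x_k)$ and $r:=y-Bs$. Then update $(B,P)$ by (3.1).
>    - Accept the trial if
>    $$\|r\|^2\le\frac{\ell^2}4\Big(\|s-s_{k-1}\|^2+\frac{h^2}{2K}\Big).\tag{5.1}$$
>    - On acceptance, set $(s_k,r_k):=(s,r)$, $x_{k+1}:=x_k+s$ and $p_{k+1}:=p_k+\frac12(\nabla f(x_k)+\nabla f(x_{k+1}))$. Increase $k$ by one, and leave Step 2 if $\|s\|=h$ or $k=K$.
> 3. If $k=K$, put $\bar x:=\frac1{2K}\sum_{i<K}(x_i+x_{i+1})$. Return $\bar x$ if $\|\nabla f(\bar x)\|\le\varepsilon$.
> 4. If $f(x_k)\le f(x_0)-\ell h^2/8$, set $x_0:=x_k$ and increase $n_+$ by one. Otherwise, keep $x_0$, add $\|x_k-x_0\|I$ to $P$, and increase $n_-$ by one.

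Each trial evaluates one new gradient.

### 5.1. Analysis of one outer iteration

The first lemma covers the two early exits from Step 2.

**Lemma 5.1.** *Suppose that $\hat M\ge M$, and let $k$ be the number of accepted trials in an outer iteration.*

*(a) If $k\ge1$ and $\|s_{k-1}\|=h$, then $f(x_k)\le f(x_0)-\ell h^2/8$.*

*(b) If $k=K$ and $\|s_{K-1}\|<h$, then $\|\nabla f(\bar x)\|\le\varepsilon$.*

*Proof.* Let $B$ be the matrix used to compute $s_i$. The optimality condition of the subproblem is

$$
p_i+\nabla f(x_i)+\tfrac12Bs_i+(\ell+\lambda_i)s_i=0,
$$

where $\lambda_i\ge0$, and $\lambda_i=0$ if $\|s_i\|<h$. Equivalently,

$$
p_{i+1}=\tfrac12r_i-(\ell+\lambda_i)s_i .
\tag{5.2}
$$

Only the last accepted step can have length $h$, so $\lambda_i=0$ for $i<k-1$.

(a) Assumption 1.1 implies the following inequality for all $x$ and $s$ [14, Lemma 3.2]:

$$
f(x+s)-f(x)\le\tfrac12\langle\nabla f(x)+\nabla f(x+s),s\rangle+\tfrac M{12}\|s\|^3 .
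$$

Summing it over the accepted steps and using $MKh^3/12\le\ell h^2/16$, we get

$$
f(x_k)-f(x_0)\le\sum_{i<k}\langle p_{i+1}-p_i,s_i\rangle+\frac{\ell h^2}{16}.
\tag{5.3}
$$

Put $s_k:=0$, $a_i:=s_i-s_{i-1}$ and $S:=\sum_{i=0}^k\|a_i\|^2$. Then $S\ge\|a_k\|^2=h^2$. The identity $2\langle s_i,a_{i+1}\rangle=\|s_{i+1}\|^2-\|s_i\|^2-\|a_{i+1}\|^2$ gives $\sum_{i<k}\langle s_i,a_{i+1}\rangle=-S/2$. Summation by parts and (5.2) now yield

$$
\sum_{i<k}\langle p_{i+1}-p_i,s_i\rangle=-\sum_{i<k}\langle p_{i+1},a_{i+1}\rangle
=-\frac\ell2S-\lambda_{k-1}h^2-\frac12\sum_{i<k}\langle r_i,a_{i+1}\rangle .
$$

By Young's inequality and (5.1),

$$
-\frac12\sum_{i<k}\langle r_i,a_{i+1}\rangle\le\sum_{i<k}\Big(\frac{\|r_i\|^2}{2\ell}+\frac\ell8\|a_{i+1}\|^2\Big)\le\frac\ell4S+\frac{\ell h^2}{16}.
$$

Substituting into (5.3) gives $f(x_k)-f(x_0)\le-\ell S/4+\ell h^2/8\le-\ell h^2/8$.

(b) Test (5.1) gives $\|r_{K-1}\|\le2\ell h$, so $\|p_K\|\le2\ell h$ by (5.2). The vector $p_K/K$ averages the gradients $\nabla f(x_i)$ with the same weights that define $\bar x$, and $\|x_i-\bar x\|\le Kh$. When each gradient is expanded around $\bar x$, the linear terms cancel. Therefore

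$$
\|\nabla f(\bar x)\|\le\frac{2\ell h}K+\frac M2K^2h^2\le49\hat MK^2h^2=\varepsilon.\qquad∎
$$

The second lemma shows that each rejection yields a large gain. When $\hat M\ge M$, Assumption 1.1 also holds with the constant $\hat M$. For the rest of this section, $\gamma$ and $\omega$ are defined with $\hat M$ in place of $M$.

**Lemma 5.2.** *If $\hat M\ge M$, every rejected trial has $\omega>\ell/4$.*

*Proof.* A zero step is always accepted, so consider a trial with $s\neq0$. Put $v:=s_{k-1}$. We claim that $\langle Rv,v\rangle\le2Kh^3$.

This is clear if $v=0$. Otherwise, (3.2) gives $\langle Pv,v\rangle\le h^3/2$ immediately after the update with step $v$. Each of the at most $2K-2$ intervening updates adds at most $h^3$. Passing from $P$ to $R$ adds at most $h^3/2$, which proves the claim.

If $\omega\le\ell/4$, then (3.8) and $\ell\ge8K^2\hat Mh$ give

$$
\|r\|^2\le\frac{\ell^2}4\|s-v\|^2+\hat M\ell Kh^3\le\frac{\ell^2}4\Big(\|s-v\|^2+\frac{h^2}{2K}\Big),
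$$

so the trial is accepted. ∎

### 5.2. Oracle complexity

**Theorem 5.3.** *Let $\bar M:=\max\{M,M_0,L_0/\rho\}$. Algorithm 1 returns a point with $\|\nabla f(\bar x)\|\le\varepsilon$ after*

$$
O\bigg(d^{1/3}\Big(\frac{\Delta\sqrt{\bar M}}{\varepsilon^{3/2}}+\rho\sqrt{\frac{\bar M}\varepsilon}+\log\frac{2\bar M}{M_0}\Big)\bigg)
$$

*function and gradient evaluations. The hidden constant is absolute.*

*Proof.* In any stage, $f(x_0)$ never increases. Each increment of $n_+$ lowers it by at least

$$
\frac{\ell h^2}8=\frac{3\varepsilon^{3/2}}{343\sqrt{\hat M}} .
$$

This bounds $n_+$, and the loop condition then bounds $n_-$. A stage therefore has

$$
O\Big(\Delta\sqrt{\hat M}\,\varepsilon^{-3/2}+\rho\sqrt{\hat M/\varepsilon}+1\Big)
\tag{5.4}
$$

outer iterations, each of which uses $O(K)$ evaluations.

It remains to show that a stage with $\hat M\ge\bar M$ returns a point. At the start of such a stage, $L_0\le\hat M\rho$ implies $\gamma\le d\hat M\rho\le K^3\hat M\rho$.

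An outer iteration makes at most $2K$ trials of length at most $h$, and at most one return move of length at most $Kh$. The positive terms in (3.6) and (3.7) thus total at most $3d\hat MKh\le3K^4\hat Mh$.

If the outer iteration increases $n_-$, Lemma 5.1 shows that neither early exit from Step 2 occurred. More than $K$ trials were then rejected. By Lemma 5.2, their gains total at least $K\ell/4=6K^4\hat Mh$. Hence, after every outer iteration,

$$
0\le\gamma\le K^3\hat M\rho+3K^4\hat Mh(n_++n_-)-6K^4\hat Mh\,n_- .
$$

It follows that $n_-\le n_++\rho/(3Kh)$, so the loop condition never fails. By (5.4), the stage must return a point.

All stages therefore have $\hat M\le2\bar M$. Summing (5.4) over the geometric sequence of values of $\hat M$ proves the theorem. ∎

A doubling scheme removes all inputs other than $x_{\mathrm{init}}$.

**Corollary 5.4.** *Run Algorithm 1 for $j=0,1,2,\dots$ with accuracy $2^{-j}$, $\rho=2^{j/2}$ and $M_0=2^{-j}$. For every $\varepsilon\in(0,1]$, this produces an $\varepsilon$-stationary point within*

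$$
C\,d^{1/3}\Delta\sqrt M\,\varepsilon^{-3/2}+C'd^{1/3}\varepsilon^{-1}
$$

*evaluations. Here $C$ is absolute, and $C'$ depends only on $M$, $L_0$ and $\Delta$.*

*Proof.* There is an index $j_0$, depending only on $M$ and $L_0$, such that $\bar M=M$ for all $j\ge j_0$. The runs before $j_0$ cost at most $d^{1/3}$ times a constant depending on $M,L_0,\Delta$. Each later run costs

$$
O\Big(d^{1/3}\big(\Delta\sqrt M\,2^{3j/2}+\sqrt M\,2^j+\log(2^{j+1}M)\big)\Big).
$$

Sum these bounds up to $j=\lceil\log_2(1/\varepsilon)\rceil$. ∎

The leading term agrees with the lower bound of [24] in all of $d$, $\Delta$, $M$ and $\varepsilon$.

## 6. Local convergence

We now consider the unit-step iteration

$$
s_k=-B_k^{-1}\nabla f(x_k),\qquad x_{k+1}=x_k+s_k,
\tag{6.1}
$$

with $(B_k,P_k)$ updated by (3.1) from $P_0=\rho I$. Here the determinant of the weight takes the role that its trace played above.

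**Theorem 6.1.** *Let $\nu>1$ solve $\nu^d(\nu-1)=1/2$. Suppose that all singular values of $\nabla^2f(x_0)$ are at least $\mu>0$, and that*

$$
\|B_0-\nabla^2f(x_0)\|_{\mathrm F}\le\sqrt d\,M\rho\le\frac\mu{10},\qquad\|\nabla f(x_0)\|\le\frac{\mu\rho}4 .
$$

*Then (6.1) is well defined, converges to a stationary point, and satisfies*

$$
\|\nabla f(x_k)\|\le\frac{\mu\rho}2\,2^{-\nu^k}\qquad\text{for all }k\ge0 .
$$

As $d\to\infty$, we have $\nu=1+(1+o(1))\frac{\log d}d$. The root of $\nu^d(\nu-1)=1$, which the sequential secant method attains under uniform independence, has the same asymptotic form. For every $d\ge2$, the order $\nu$ exceeds the bound $2^{1/(2d)}$ of [8].

*Proof.* Write $g_k:=\nabla f(x_k)$ and $\beta_k:=4\|g_k\|/(\mu\rho)$. Then $\beta_0\le1$, and (6.1) gives $r_k=g_{k+1}$.

*Step 1: linear convergence.* We show by induction that $B_k$ is invertible and

$$
\|s_k\|\le\frac2\mu\|g_k\|,\qquad\|g_{k+1}\|\le\frac12\|g_k\| .
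\tag{6.2}
$$

If (6.2) holds for all earlier indices, then $\sum_{i<k}\|s_i\|\le\rho$. By (3.2) and (3.4),

$$
P_k\preceq2\rho I,\qquad\|B_k-\nabla^2f(x_k)\|_{P_k}^2\le2dM^2\rho .
$$

Hence $\|B_k-\nabla^2f(x_k)\|_{\mathrm F}\le2\sqrt dM\rho\le\mu/5$. We also have $\|\nabla^2f(x_k)-\nabla^2f(x_0)\|_{\mathrm{op}}\le M\rho\le\mu/10$. The singular values of $B_k$ are therefore at least $0.7\mu$, and $\|s_k\|\le\|g_k\|/(0.7\mu)\le\rho/2$. Finally,

$$
\|g_{k+1}\|\le\Big(\frac\mu5+\frac M2\|s_k\|\Big)\|s_k\|\le\frac\mu4\|s_k\|\le\frac12\|g_k\| .
$$

This proves (6.2). Consequently $\Lambda_i:=\sum_{j\ge i}\|s_j\|\le\rho\beta_i$, and the iterates converge to a stationary point.

*Step 2: a product inequality.* We claim that

$$
\beta_k^2\le2^{-k}\prod_{0\le i<k-d}\beta_i .
\tag{6.3}
$$

For $k\le d$ the product is empty, and (6.3) follows from (6.2). Let $k>d$. We may assume $\beta_k>0$, so that $s_0,\dots,s_{k-1}$ are nonzero.

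Put $\sigma_i:=\langle R_is_i,s_i\rangle/\|s_i\|^2$. Summing (3.4) shows that $\|r_i\|^2/\langle R_is_i,s_i\rangle\le2dM^2\rho$ for each $i<k$. Together with (6.2), this gives

$$
\frac{\beta_{i+1}^2}{\beta_i^2}\le\frac4{\mu^2}\frac{\|r_i\|^2}{\|s_i\|^2}\le\frac{8dM^2\rho}{\mu^2}\,\sigma_i\le\frac{\sigma_i}{12\rho}.
\tag{6.4}
$$

To bound $\prod_{i<k}\sigma_i$, we shift the weight by the remaining path length. Define

$$
\tau:=\rho\beta_{k-d},\qquad Z_i:=P_i+(\Lambda_i+\tau)I,\qquad\tau_i:=\Lambda_i+\tau-\tfrac12\|s_i\|>0 .
$$

By (3.1), $Z_i=R_i+\tau_iI$ and $Z_{i+1}=\hat R_i+\tau_iI$. The matrix determinant lemma gives

$$
\frac{\det Z_{i+1}}{\det Z_i}
=1-\frac{\langle R_iZ_i^{-1}R_is_i,s_i\rangle}{\langle R_is_i,s_i\rangle}
=\frac{\tau_i\langle R_iZ_i^{-1}s_i,s_i\rangle}{\langle R_is_i,s_i\rangle}\le\frac{\tau_i}{\sigma_i}.
$$

We have $Z_0\preceq3\rho I$ and $Z_k\succeq\tau I$. Since $(\beta_i)$ is decreasing, $\tau_i\le2\rho\beta_i$ for $i<k-d$, and $\tau_i\le2\tau$ for $k-d\le i<k$. Therefore

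$$
\prod_{i<k}\sigma_i\le\Big(\frac{3\rho}\tau\Big)^d\prod_{i<k}\tau_i\le(6\rho)^k\prod_{i<k-d}\beta_i .
$$

Multiplying (6.4) over $i<k$ proves (6.3).

*Step 3: solving the recursion.* Put $b_k:=-\log_2\beta_k\in[0,\infty]$. Then (6.3) reads $2b_k\ge k+\sum_{i<k-d}b_i$. We show by induction that $b_k\ge\nu^k-1$, which is the claimed bound.

For $k\le d$, we have $\nu^k-1\le k\nu^d(\nu-1)=k/2\le b_k$. For $k>d$, the induction hypothesis gives

$$
2b_k\ge d+\frac{\nu^{k-d}-1}{\nu-1}=d+2\nu^k-2\nu^d\ge2(\nu^k-1),
$$

where the last step uses $\nu^d-1\le d/2$. ∎

## 7. Discussion

On average, secant pairs along arbitrary steps predict gradient differences with the same order of accuracy as a periodically rebuilt finite-difference Hessian. This suffices for the optimal global rate and for a doubly exponential local rate.

The bound of Corollary 5.4 improves on $d^{1/4}\varepsilon^{-13/8}$ whenever $d=o(\varepsilon^{-3/2})$. This includes the whole range in which either bound improves on the dimension-free rate $\varepsilon^{-7/4}$ [13]. Its leading term also has the best possible dependence on $M$ and $\Delta$ and none on $L$, which addresses a question left open in [15].

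Our results concern oracle complexity, and we have not tested the method numerically. The symmetric update costs $O(d^3)$ as described, compared with $\tilde O(d^2)$ per iteration in [15], and it is not affine invariant. We also do not know whether the optimal global rate can be reached without rejecting steps, or whether another weight recursion can replace $1/2$ by $1$ in the equation for $\nu$.

## Appendix A. Deferred proofs

### A.1. Proof of Lemma 3.2

Both claims can be proved row by row. Let $v$ and $w$ be corresponding rows of $X$ and $D$. For $A\succ O$, we use the formula

$$
\langle A^{-1}u,u\rangle=\max_z\{2\langle u,z\rangle-\langle Az,z\rangle\}.
$$

For every $z$, we have

$$
2\langle v,z\rangle-\langle Pz,z\rangle\le\langle P^{-1}v,v\rangle,\qquad 2\langle w,z\rangle-\eta\|z\|^2\le\|w\|^2/\eta .
$$

Adding these inequalities and maximizing over $z$ proves (a).

For (b), put $z':=z-\frac{\langle Rs,z\rangle}{\langle Rs,s\rangle}s$. Then $\langle\hat Rz,z\rangle=\langle Rz',z'\rangle$. Since $\langle v,s\rangle=0$, we also have $\langle v,z\rangle=\langle v,z'\rangle$. Thus

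$$
2\langle v,z\rangle-\langle\hat Rz,z\rangle\le\langle R^{-1}v,v\rangle,
$$

and we conclude as in (a). ∎

### A.2. Proof of Proposition 3.5

Choose $\alpha\in(0,\pi/2)$ with $\sin^2\alpha=1/N$. Put

$$
u_k:=(\cos k\alpha,\sin k\alpha),\qquad v_k:=(-\sin k\alpha,\cos k\alpha),\qquad s_k:=hu_k .
$$

Let $E_k:=LI-B_k$ and $q_k:=\frac{1-\theta_k}{1+\theta_k}\in(0,1]$. The scaled PSB update is

$$
B_{k+1}=q_k\Big(B_k+\frac{r_ks_k^\top+s_kr_k^\top}{\|s_k\|^2}-\frac{\langle r_k,s_k\rangle}{\|s_k\|^4}s_ks_k^\top\Big).
$$

Since $r_k=E_ks_k$ and $I-u_ku_k^\top=v_kv_k^\top$, it is equivalent to

$$
E_{k+1}=(1-q_k)LI+q_k\lambda_kv_kv_k^\top,\qquad\lambda_k:=\langle E_kv_k,v_k\rangle .
$$

Hence $\lambda_0=L$ and $\lambda_{k+1}=(1-q_k)L+q_k\lambda_k\cos^2\alpha$. By induction,

$$
L\ge\lambda_k\ge L(1-1/N)^k\ge L/\mathrm e\qquad(k<N).
$$

The first relative residual equals $L$. For the others,

$$
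\frac{\|r_{k+1}\|}{\|s_{k+1}\|}\ge\langle E_{k+1}u_{k+1},v_k\rangle=\big((1-q_k)L+q_k\lambda_k\big)\sin\alpha\ge\frac{L}{\mathrm e\sqrt N}.\qquad∎
$$

## References

1. D. Adil, B. Bullins, A. Sidford, and C. Zhang, *Balancing gradient and Hessian queries in non-convex optimization*, arXiv:2510.20786, 2025.
2. C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, *Chasing convex bodies with linear competitive ratio*, SODA, 2020.
3. R. P. Brent, *Some efficient algorithms for solving systems of nonlinear equations*, SIAM J. Numer. Anal., 10 (1973).
4. R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989).
5. L. Chen, C. Liu, L. Luo, and J. Zhang, the NALEN method, 2026, as described in [16, 24].
6. A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, 2000.
7. J. E. Dennis and R. B. Schnabel, *Least change secant updates for quasi-Newton methods*, SIAM Rev., 21 (1979).
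8. D. M. Gay, *Some convergence properties of Broyden's method*, SIAM J. Numer. Anal., 16 (1979).
9. W. B. Gragg and G. W. Stewart, *A stable variant of the secant method for solving nonlinear equations*, SIAM J. Numer. Anal., 13 (1976).
10. P. Hennig and M. Kiefel, *Quasi-Newton methods: a new direction*, J. Mach. Learn. Res., 14 (2013).
11. R. Jiang, A. Mokhtari, and F. Patitucci, *Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods*, STOC, 2025; arXiv:2412.02175.
12. Q. Jin and A. Mokhtari, *Non-asymptotic superlinear convergence of standard quasi-Newton methods*, Math. Program., 200 (2023).
13. H. Li and Z. Lin, *Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity*, J. Mach. Learn. Res., 24 (2023).
14. N. Marumo and A. Takeda, *Parameter-free accelerated gradient descent for nonconvex minimization*, SIAM J. Optim., 34 (2024).
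15. N. Marumo, *Parameter-free accelerated quasi-Newton method for nonconvex optimization*, arXiv:2512.09439, 2025.
16. A. Mokhtari and F. Patitucci, *Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse*, arXiv:2610.40608, 2026.
17. E. Moroshko, N. Vaits, and K. Crammer, *Second-order non-stationary online learning for regression*, J. Mach. Learn. Res., 16 (2015).
18. J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.
19. M. J. D. Powell, *A new algorithm for unconstrained optimization*, in Nonlinear Programming, Academic Press, 1970.
20. A. Rodomanov and Yu. Nesterov, *Greedy quasi-Newton methods with explicit superlinear convergence*, SIAM J. Optim., 31 (2021).
21. A. Rodomanov and Yu. Nesterov, *Rates of superlinear convergence for classical quasi-Newton methods*, Math. Program., 194 (2022).
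22. M. Sellke, *Chasing convex bodies optimally*, SODA, 2020.
23. S. W. Thomas, *Sequential Estimation Techniques for Quasi-Newton Algorithms*, Ph.D. thesis, Cornell University, 1975.
24. W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, *Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension*, arXiv:2610.22208, 2026.
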